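# The Price of Optimism on Coordination Graphs: Exact Exponents for Trees of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent upper confidence exploration (MAUCE; Bargiacchi et al., 2018) learns a joint action on a coordination graph by maximizing an upper confidence bound. We determine how much of its regret can be avoided. For instances with independent Gaussian local rewards and a unique optimum, we study the ratio between MAUCE's coefficient of $\log T$ and the smallest coefficient attainable on the same instance. Fix $q\ge2$ and $k\ge q+2$. On trees of pathwidth at most $q$, with at most $m$ agents, at most $k$ actions per agent and equal noise variances, the worst-case ratio is

$$\Theta\big(m^{\gamma_q}\big),\qquad \gamma_q=\frac{2^{q-1}-1}{2^q-1}=\frac13,\ \frac37,\ \frac7{15},\ \dots$$

With $\rho$ local rewards, the ratio is at most $\sqrt\rho$ on every coordination graph. This order is reached at pathwidth two once cycles or unequal variances are allowed. The lower bounds extend to all consistent anytime algorithms that avoid joint actions whose gap exceeds a constant multiple of their confidence width.

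## 1. Introduction

When a team's reward is a sum of local rewards, a single joint action tests many local decisions at once. This makes learning feasible despite the exponential number of joint actions. It also means that a joint action known to be bad can be the cheapest way to learn about good ones.

As an illustration, consider a supervisor with many subordinate units. Under normal operation only one unit at a time can try a new setting. The supervisor also has a test mode, which is clearly suboptimal but lets every unit try a setting simultaneously. An optimistic learner soon rejects the test mode and goes through the units one by one. In a deeper hierarchy, each layer can have a test mode of its own.

In this paper we measure the resulting loss for MAUCE, the optimistic algorithm of Bargiacchi et al. (2018) for *multi-agent multi-armed bandits (MAMABs)*. We assume independent local rewards and a unique optimal joint action, and we let the horizon grow with the instance fixed. The *price of optimism* is MAUCE's regret coefficient divided by the coefficient that is optimal under Gaussian noise. Section 4 expresses both through convex programs.

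We prove in Section 5 that the price is $O_q(N^{\gamma_q})$ on trees of pathwidth $q\ge2$ with $N$ local joint actions and equal reward ranges. In Section 6 we construct trees of maximum degree three, with $q+2$ actions per agent, that attain this exponent for every $q\ge 2$. All trees have induced width one, so the parameter that governs variable elimination does not determine the price. We also show that the upper bound fails without acyclicity or without equal ranges.

## 2. Related Work

MAMABs are combinatorial semi-bandits. Up to weights and the choice of exploration rate, MAUCE's index is that of ESCB (Combes et al., 2015). For equal noise levels and minimum gap $\Delta$, Degenne & Perchet (2016) obtain a leading regret term $O(N\log^2\!\rho\,\log T/\Delta)$ for this type of index. Wagenmaker et al. (2021) remove the factor $\log^2\rho$ with a different algorithm. For MAMABs specifically, Verstraeten et al. (2020) and Jin et al. (2024) analyze Thompson sampling, and the latter also give a minimax lower bound. These bounds do not compare an algorithm with the optimum of each instance.

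That optimum is given by the program of Graves & Lai (1997), whose Gaussian semi-bandit form is studied by Cuvelier et al. (2021). Lattimore & Szepesvári (2017) show that optimism can miss it by an arbitrary factor in linear bandits. The closest result to ours is Proposition 1 of Wagenmaker et al. (2021), a semi-bandit of dimension $O(m)$ on which optimism loses a factor of order $\sqrt m$. We take the idea of an informative but clearly suboptimal action from these two papers. They choose the action set freely, whereas ours must come from a coordination graph. To our knowledge, the exponents $\gamma_q$ were not known as either upper or lower bounds.

Some of our tools are classical. The optimality conditions in Section 4 are of the type used by Kiefer & Wolfowitz (1960). The recursive removal of paths in Section 5 is standard in the theory of pathwidth (see Ellis et al., 1994).

## 3. Background

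**Definition 1.** A MAMAB has $m$ agents with finite action sets, and $\rho$ groups that together contain every agent. An *arm* $j$ is a group $e$ together with a joint action of its members. It has mean $\mu_j$ and known *range* $r_j=r_e>0$. We identify a joint action $\mathbf a$ with its $\rho$ arms. Playing $\mathbf a$ reveals one reward $f_j$ for each $j\in\mathbf a$. All rewards are independent, those of one arm are identically distributed, and $\mathbb E e^{\lambda(f_j-\mu_j)}\le e^{\lambda^2r_j^2/8}$ for all real $\lambda$. The instance is *Gaussian* if $f_j\sim\mathcal N(\mu_j,r_j^2/4)$.

This includes independent rewards in $[0,r_j]$. When the groups are the edges of a tree, we speak of a MAMAB *on that tree*. A graph has *pathwidth* at most $q$ if there is a sequence of bags of at most $q+1$ vertices such that each edge lies in a bag and each vertex lies in a nonempty interval of bags.

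Let $A\ge2$ be the number of joint actions, $N$ the number of arms, and $W=\sum_j r_j^2$. We assume that $\mu(\mathbf a)=\sum_{j\in\mathbf a}\mu_j$ has a unique maximizer $\mathbf a_*$. The gap is $\Delta(\mathbf a)=\mu(\mathbf a_*)-\mu(\mathbf a)$ and the regret is $R_T=\mathbb E\sum_{t\le T}\Delta(\mathbf a_t)$. An algorithm is *consistent* if $R_T=o(T^\epsilon)$ for every $\epsilon>0$ and every Gaussian instance with the given groups and ranges.

Let $n_j(t)$ and $\tau_t(\mathbf a)$ count the plays of $j$ and of $\mathbf a$ before round $t$. Let $\hat\mu_t(\mathbf a)$ be the sum of the sample means of the arms of $\mathbf a$. MAUCE plays a maximizer of the index $\hat\mu_t(\mathbf a)+c_t(\mathbf a)$, where

$$c_t(\mathbf a)=\sqrt{L_t\sum_{j\in\mathbf a}\frac{r_j^2}{n_j(t)}},\qquad L_t=\tfrac12\log(tA).$$

An unplayed arm makes the index infinite.

Let $J$ be the set of arms outside $\mathbf a_*$. Put $J(\mathbf a)=\mathbf a\cap J$ and $\Delta_j=\min_{\mathbf a\ni j}\Delta(\mathbf a)$.

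**Definition 2.** An *allocation* $\beta$ assigns nonnegative weights to the suboptimal joint actions. Its counts are $n_j(\beta)=\sum_{\mathbf a\ni j}\beta_{\mathbf a}$, its *cost* is $\sum\beta_{\mathbf a}\Delta(\mathbf a)$, and its *energy* is $\sum\beta_{\mathbf a}\Delta(\mathbf a)^2$. It is *feasible* if

$$\sum_{j\in J(\mathbf a)}\frac{r_j^2}{n_j(\beta)}\le\Delta(\mathbf a)^2\qquad\text{for all }\mathbf a.\tag{1}$$

The Graves–Lai constant $C_*$ is the least cost of a feasible allocation.

## 4. The Asymptotic Regret of MAUCE

Implicit constants in this section may depend on the instance. Let the allocation $\alpha$ maximize the concave function

$$\sum_{j\in J}r_j^2\log n_j(\alpha)-\sum_{\mathbf a}\alpha_{\mathbf a}\Delta(\mathbf a)^2 .$$

A maximizer exists and has positive counts on $J$. Put $v_j=r_j^2/n_j(\alpha)$. The first-order conditions are

$$\sum_{j\in J(\mathbf a)}v_j\le\Delta(\mathbf a)^2,\quad\text{with equality if }\alpha_{\mathbf a}>0.\tag{2}$$

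Thus $\alpha$ is feasible. Multiplying (2) by $\alpha_{\mathbf a}$ and summing shows that its energy is $\sum_{j\in J}r_j^2\le W$. Let $C_{\rm M}$ be its cost.

### 4.1. The regret coefficient

**Lemma 1.** *Fix $\epsilon>0$. Under any algorithm, call round $t$ bad if $\mathbf a_t$ maximizes MAUCE's index and $c_t(\mathbf a_t)<\Delta(\mathbf a_t)-2\epsilon$. The expected number of bad rounds is bounded in terms of $\epsilon$ and the instance alone.*

*Proof.* Draw an independent reward sequence for each arm in advance, and let $\bar\mu_{j,n}$ be the mean of its first $n$ terms. In a bad round all counts are positive, and

$$\hat\mu_t(\mathbf a_t)>\mu(\mathbf a_t)+\epsilon\quad\text{or}\quad\hat\mu_t(\mathbf a_*)+c_t(\mathbf a_*)<\mu(\mathbf a_*)-\epsilon .$$

In the first case, some played arm has $\bar\mu_{j,n}>\mu_j+\epsilon/\rho$ at its current count $n$. Each pair $(j,n)$ is responsible at most once, and these probabilities are summable by Hoeffding's inequality.

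For the second case, put $Z_j=\max_{n\le t}n(\mu_j-\bar\mu_{j,n})_+^2/r_j^2$. By Cauchy–Schwarz, that case implies $(\sum_{j\in\mathbf a_*}Z_j)^{1/2}>\sqrt{L_t}+\epsilon(\sum_e r_e^2)^{-1/2}$. Hence, for some constant $\xi>0$,

$$2\sum_{j\in\mathbf a_*}Z_j>\log t+\xi\sqrt{\log t}.\tag{3}$$

For $t\ge3$, split $[1,t]$ into $O(\log^2t)$ geometric blocks of ratio $1+\eta$, where $\eta=1/\log t$. Hoeffding's maximal inequality on each block gives $P(Z_j>z)\le O(\log^2t)\,e^{-2z/(1+\eta)}$. Integrating gives $\mathbb Ee^{2Z_j/(1+2\eta)}=O(\log^3t)$. By independence and Markov's inequality, (3) has probability $O(t^{-1}(\log t)^{3\rho}e^{-\xi\sqrt{\log t}})$, which is summable. □

We will repeatedly use the bound

$$c_t(\mathbf a)^2\le L_t\sum\nolimits_e r_e^2\,/\,\tau_t(\mathbf a).\tag{4}$$

It implies that only $O(L_T)$ rounds up to $T$ can have $c_t(\mathbf a_t)$ above a given positive constant.

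**Theorem 1.** *The regret of MAUCE satisfies $R_T/L_T\to C_{\rm M}$.*

*Proof.* We first work on the almost sure event that every $\bar\mu_{j,n}$ converges to $\mu_j$.

Suppose some arm is played finitely often. Then some bonus grows like $\sqrt{L_t}$, and so does $c_t(\mathbf a_t)$, because the sample means are bounded. Every late round then plays an arm whose count is below a constant, which is impossible. So all counts diverge and all estimates converge.

It follows that $c_t(\mathbf a_t)\ge\Delta(\mathbf a_t)-o(1)$. By (4), only $O(L_t)$ rounds up to $t$ are suboptimal, so the arms of $\mathbf a_*$ contribute $o(1)$ to every $c_t(\mathbf a)^2$. Therefore

$$L_t\sum_{j\in J(\mathbf a_t)}\frac{r_j^2}{n_j(t)}\ge\Delta(\mathbf a_t)^2-o(1),\qquad L_t\sum_{j\in J(\mathbf a)}\frac{r_j^2}{n_j(t)}\le\Delta(\mathbf a)^2+o(1)\ \ \text{for all }\mathbf a.\tag{5}$$

For the second inequality, compare indices at a round in $[t/2,t]$ in which $\mathbf a_*$ is played. Counts only increase after that round, and $L_{t/2}/L_t\to1$.

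Put $z_j=n_j(t)/(L_tn_j(\alpha))$ for $j\in J$. Summing the second inequality of (5) with weights $\alpha_{\mathbf a}$ gives $\sum_J r_j^2/z_j\le\sum_Jr_j^2+o(1)$. Since $\log z\ge1-1/z$, we obtain $\sum_Jr_j^2\log z_j\ge-o(1)$. Now consider

$$G_t=L_t\sum_{j\in J}r_j^2(1+\log z_j)-\sum_{\mathbf a}\tau_t(\mathbf a)\Delta(\mathbf a)^2 .$$

With the counts fixed, the derivative of this expression in $L_t$ is $\sum_Jr_j^2\log z_j\ge-o(1)$. After $L_t$ has been raised to $L_{t+1}$, a suboptimal play changes the expression by

$$L_{t+1}\sum_{j\in J(\mathbf a_t)}r_j^2\log\Big(1+\frac1{n_j(t)}\Big)-\Delta(\mathbf a_t)^2\ge-o(1),$$

by the first inequality of (5). An optimal play changes nothing. Hence $G_t\ge-o(L_t)$.

On the other hand, (2) gives $\sum\tau_t(\mathbf a)\Delta(\mathbf a)^2\ge\sum_Jn_j(t)v_j=L_t\sum_Jr_j^2z_j$. Thus $\sum_Jr_j^2(1+\log z_j-z_j)\ge-o(1)$, which forces $z_j\to1$ for every $j\in J$.

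Write $\Delta(\mathbf a)=\sum_{j\in J(\mathbf a)}\delta_j$, where $\delta_j$ is the mean of the arm of $\mathbf a_*$ in $j$'s group minus $\mu_j$. Then $\sum_{t\le T}\Delta(\mathbf a_t)/L_T\to\sum_Jn_j(\alpha)\delta_j=C_{\rm M}$ almost surely. By (4) and Lemma 1 with small $\epsilon$, this sequence is dominated by an integrable variable, so the expectations converge too. □

### 4.2. Other algorithms

Results of the following form are known (Graves & Lai, 1997; Cuvelier et al., 2021). We include a proof for our noise model.

**Proposition 1.** *(a) On a Gaussian instance, every consistent algorithm has $\liminf R_T/L_T\ge C_*$. (b) For every $\eta>0$ there is an algorithm that, given $T$, has $\limsup R_T/L_T\le(1+\eta)C_*$ on every instance.*

*Proof.* (a) It suffices to show that every finite limit point $\beta$ of $(\mathbb E\tau_{T+1}(\mathbf a)/L_T)_{\mathbf a\ne\mathbf a_*}$ is feasible. Fix $\mathbf a\ne\mathbf a_*$ and shift the means by a generic $\xi\in\mathbb R^J$ with $\sum_{J(\mathbf a)}\xi_j>\Delta(\mathbf a)$. Consider the event that $\mathbf a_*$ is played in more than half of the rounds. Its probability tends to one before the shift and is at most $T^{-1+o(1)}$ after it. The divergence between the two laws of the history is therefore at least $(1-o(1))\log T$.

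This divergence equals $\sum_J2\xi_j^2\,\mathbb En_j(T+1)/r_j^2$, so $\sum_Jn_j(\beta)\xi_j^2/r_j^2\ge1$. By continuity the same holds whenever $\sum_{J(\mathbf a)}\xi_j=\Delta(\mathbf a)$. In particular the counts on $J(\mathbf a)$ are positive. Taking $\xi_j\propto r_j^2/n_j(\beta)$ on $J(\mathbf a)$, and zero elsewhere, gives (1).

(b) The algorithm has three phases.

1. Play every joint action $\lceil\sqrt{L_T}\rceil$ times.
2. Check whether the estimated instance has a unique optimum $\tilde{\mathbf a}$ and a cheapest feasible allocation $\tilde\beta$ of total weight at most $L_T$. If so, play $\tilde{\mathbf a}$ for $\lceil L_T^2\rceil$ rounds and each other $\mathbf a$ for $\lceil(1+\eta)\tilde\beta_{\mathbf a}L_T\rceil$ rounds.
3. Follow MAUCE, using all the data.

With probability $1-\exp(-\Omega(L_T^{1/6}))$, all estimates from phase 1 are accurate to within $L_T^{-1/6}$. On this event, for large $T$, we have $\tilde{\mathbf a}=\mathbf a_*$ and every gap is estimated within a factor $1+o(1)$. The first two phases then cost $(1+\eta+o(1))C_*L_T$. Afterwards $c_t(\mathbf a)^2\le\Delta(\mathbf a)^2/(1+\eta)+o(1)$, so every suboptimal round of phase 3 is bad, for a suitable fixed $\epsilon$. Off this event, (4) shows that only $O(L_T^2)$ suboptimal rounds are not bad. Lemma 1 completes the proof. □

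The price of optimism is therefore $C_{\rm M}/C_*$. Our lower bounds apply to a wider class than MAUCE.

**Definition 3.** Let $\kappa\ge1$. An anytime algorithm, meaning one that does not use $T$, is *$\kappa$-optimistic* on an instance if the expected number of rounds $t\le T$ with $\Delta(\mathbf a_t)>\kappa c_t(\mathbf a_t)$ is $o(\log T)$. Let $C_\kappa$ be the least cost of a feasible allocation with energy at most $\kappa^2W$.

Since $\alpha$ has energy at most $W$, we have $C_{\rm M}\ge C_1$.

**Proposition 2.** *A consistent algorithm that is $\kappa$-optimistic on a Gaussian instance has $\limsup R_T/L_T\ge C_\kappa$ on that instance.*

*Proof.* Call a suboptimal round regular if $\Delta(\mathbf a_t)\le\kappa c_t(\mathbf a_t)<\infty$. By (4), there are $O(L_T)$ regular rounds up to $T$. An arm's count is different each time it is played, so

$$\sum_{\text{regular }t\le T}\frac{\Delta(\mathbf a_t)^2}{L_t}\le\kappa^2\sum_{\text{regular }t\le T}\ \sum_{j\in\mathbf a_t}\frac{r_j^2}{n_j(t)}\le\kappa^2W\log L_T+O(1).$$

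Let $Q_t$ be the expected sum of squared gaps over regular rounds up to $t$. By partial summation, the left side has expectation at least $\sum_{t<T}(Q_t/L_t)(1-L_t/L_{t+1})$. Since $\sum_{t<T}(1-L_t/L_{t+1})\sim\log L_T$, we get $\liminf Q_t/L_t\le\kappa^2W$.

The other suboptimal rounds number $o(L_T)$ in expectation. So the normalized expected plays have a limit point of energy at most $\kappa^2W$. It is feasible by the proof of Proposition 1(a). □

## 5. An Upper Bound for Trees of Bounded Pathwidth

Fix a feasible allocation $\beta$ of cost $C_*$. We first charge MAUCE's regret to the joint actions used by $\beta$.

**Lemma 2.** *For every $x>0$,*

$$C_{\rm M}\le\frac Wx+\sum_{\mathbf b}\beta_{\mathbf b}\sum_{j\in J(\mathbf b):\,\Delta_j\le x}\frac{v_j}{\Delta_j}.$$

*Proof.* Joint actions with gap above $x$ contribute at most $W/x$ to $C_{\rm M}$, by the energy bound. If $\alpha_{\mathbf a}>0$, then (2), Cauchy–Schwarz and (1) give

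$$\Delta(\mathbf a)^4=\Big(\sum_{J(\mathbf a)}v_j\Big)^2\le\Delta(\mathbf a)^2\sum_{J(\mathbf a)}v_j\frac{n_j(\beta)}{n_j(\alpha)}.$$

Since $\Delta_j\le\Delta(\mathbf a)$ for $j\in\mathbf a$, it follows that $\Delta(\mathbf a)\le\sum_{J(\mathbf a)}v_jn_j(\beta)/(\Delta_jn_j(\alpha))$. Multiply by $\alpha_{\mathbf a}$ and sum over the $\mathbf a$ with $\Delta(\mathbf a)\le x$. The result is at most $\sum_{j\in J:\Delta_j\le x}n_j(\beta)v_j/\Delta_j$, which is the stated double sum. □

**Corollary 1.** *Every MAMAB satisfies $C_{\rm M}\le\sqrt\rho\,C_*$.*

*Proof.* By (2), $v_j\le\Delta_j^2$, so $\sum_{J(\mathbf b)}v_j/\Delta_j\le\sum_{J(\mathbf b)}\sqrt{v_j}\le\sqrt\rho\,\Delta(\mathbf b)$. Let $x\to\infty$ in Lemma 2. □

On trees of bounded pathwidth the exponent is strictly smaller.

**Theorem 2.** *Consider a MAMAB with equal ranges on a tree of pathwidth at most $q$. If $q\ge2$, then*

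$$C_{\rm M}\le15\cdot100^q\,N^{\gamma_q}\,C_* .$$

*If $q=1$, then $C_{\rm M}\le(201+200\log_2N)\,C_*$.*

The idea is to cut an informative joint action into parts and reassemble them into joint actions with smaller gaps, to which (2) applies. We rescale the rewards so that all ranges equal one.

### 5.1. Levels and reduced costs

Root the tree arbitrarily. Choose a vertex in the first nonempty bag and a vertex in the last. The union of the two paths from the root to these vertices is connected, so it meets every bag. Call this union the *piece* of level 1. Removing it leaves rooted subtrees of pathwidth at most $q-1$. Repeating the construction in each of them gives the pieces of level 2, and so on. After level $q$ only leaves remain.

Each piece is thus the union of two downward paths from its top vertex, and distinct pieces of one level lie in disjoint subtrees. The *level of an arm* is that of the upper endpoint of its edge, so it is at most $q$.

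Let $V_u(s)$ be the largest total mean on the edges below $u$, given that $u$ plays $s$. For the arm $j$ in which $u$ plays $s$ and its child $w$ plays $s'$, define the *reduced cost*

$$d_j=\max_{s''}\big[\mu_{uw}(s,s'')+V_w(s'')\big]-\big[\mu_{uw}(s,s')+V_w(s')\big]\ge0 .$$

By telescoping, $\Delta(\mathbf a)$ equals $\sum_{j\in\mathbf a}d_j$ plus a nonnegative term that depends only on the root's action. Every action of a parent extends to each child by an arm of reduced cost zero.

A *patch at $u$* is an assignment of actions to a connected vertex set with top vertex $u$. If $\mathbf a$ agrees with the patch at $u$, we can *graft* the patch onto $\mathbf a$: replace $\mathbf a$ below $u$ by the patch, completed with arms of reduced cost zero. This raises the gap by at most the reduced cost of the patch. Patches in disjoint subtrees can be grafted simultaneously.

### 5.2. Covering a joint action

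Fix $x>0$, and call an arm *near* if $\Delta_j\le x$. Put

$$g(\mathbf a)=\max\{1,\Delta(\mathbf a)/x\},\qquad B=1+xC_*,\qquad\theta_h=100^hB^{1-2^{1-h}}.$$

A *cover* of a set of arms is a nonnegative weighting $\Gamma$ of joint actions that gives each of those arms total weight at least one. Its *load* is $\sum\Gamma_{\mathbf a}g(\mathbf a)^2$. Its *height* is the largest value of $g$ on its support.

**Lemma 3.** *For every $1\le h\le q$ and every joint action $\mathbf b$, the near arms of $\mathbf b$ of level at most $h$ have a cover with height at most $\theta_h$ and load at most $\theta_hg(\mathbf b)$.*

*Proof.* We measure reduced costs in units of $x$.

**A cover of all near arms.** Put $\omega_{\mathbf a_*}=1$, and $\omega_{\mathbf a}=\beta_{\mathbf a}x\min\{x,\Delta(\mathbf a)\}$ for $\mathbf a\ne\mathbf a_*$. By (1), $n_j(\beta)\ge\Delta_j^{-2}$ on $J$. A near arm $j\in J$ therefore receives weight at least $x\Delta_jn_j(\beta)\ge1$. So $\omega$ covers all near arms, and

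$$\sum_{\mathbf a}\omega_{\mathbf a}g(\mathbf a)=B,\qquad\sum_{j\text{ near}}d_j\le\sum_{\mathbf a}\omega_{\mathbf a}\sum_{j\in\mathbf a}d_j\le B.\tag{6}$$

**Cutting along a path.** Let $P$ be one of the two paths of a piece. List the arms of $\mathbf b$ whose upper endpoint is on $P$, from top to bottom. At each vertex, put last the arm that continues along $P$. Every interval of this list is a patch. Let $d(P)$ be the total reduced cost of the list.

Form *segments* greedily: start at the first unused near arm, and extend the interval for as long as its reduced cost stays at most one. A near arm has reduced cost at most one, so the segments contain all near arms in the list. Each segment but the last, together with the arm that follows it, has reduced cost above one. Every arm is counted at most twice in this way, so there are at most $1+2d(P)$ segments.

The first arm of a segment lies in a joint action of gap at most $x$, which we call the segment's *witness*. Grafting the segment onto its witness gives a joint action with $g\le2$. One segment can thus be covered with load at most 4.

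**Base case.** Level 1 consists of two paths. Covering all their segments separately gives height at most 2 and load at most $8+16g(\mathbf b)\le\theta_1g(\mathbf b)$.

**Inductive step.** Suppose the lemma holds for $h$. If $g(\mathbf b)\le\theta_{h+1}$, then $\mathbf b$ with weight one is the required cover. So assume $g(\mathbf b)>\theta_{h+1}$.

Cover the near arms of $\mathbf b$ of level at most $h$ by induction, with load at most $\theta_hg(\mathbf b)$. On each path of level $h+1$, cover all segments but the first separately. An arm appears in at most two lists, so this adds load at most $16g(\mathbf b)$.

The first segments may be too numerous to cover separately. We graft them in batches onto a cover of the earlier levels. Take the inductive cover of every joint action $\mathbf a$, multiply it by $\omega_{\mathbf a}$, and sum. By (6), the result $\Gamma$ covers *all* near arms of level at most $h$, with height at most $\theta_h$ and load at most $\theta_hB$.

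Choose one of the two paths in each piece $Z$ of level $h+1$, ignoring paths without segments. Extend its first segment upward to the top vertex $z$ of $Z$, using the actions of its witness. This gives a patch at $z$ of reduced cost $d_Z\le2$. The added arms are near, and they are distinct for distinct pieces. So (6) gives

$$\sum_Zd_Z\le B+g(\mathbf b).\tag{7}$$

The witness's arm on the edge above $z$ is near and has level at most $h$. Hence the joint actions that agree with the patch at $z$ have total $\Gamma$-weight $w_Z\ge1$.

For each $\mathbf a$ in the support of $\Gamma$, select every patch that agrees with $\mathbf a$ at its top vertex independently with probability $1/w_Z$. Let $D_{\mathbf a}$ be the total reduced cost selected. Divide the selected patches into batches, closing a batch as soon as its reduced cost reaches $g(\mathbf a)$. There are at most $1+D_{\mathbf a}/g(\mathbf a)$ batches. Grafting one batch onto $\mathbf a$ gives a joint action with $g\le2g(\mathbf a)+2\le4g(\mathbf a)$.

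Give each such joint action weight $\Gamma_{\mathbf a}$, and average over the selection. Every patch then receives total weight $w_Z\cdot w_Z^{-1}=1$. The height is at most $4\theta_h$. By (7), the load is at most

$$16\sum_{\mathbf a}\Gamma_{\mathbf a}\big(g(\mathbf a)^2+g(\mathbf a)\,\mathbb ED_{\mathbf a}\big)\le16\theta_hB+16\theta_h\sum_Zd_Z\le16\theta_h\big(2B+g(\mathbf b)\big).$$

Do the same for the second path of each piece. The whole cover has height at most $4\theta_h\le\theta_{h+1}$ and load at most $64\theta_hB+49\theta_hg(\mathbf b)$. We have $\theta_{h+1}^2\ge128\theta_hB$, $\theta_{h+1}\ge98\theta_h$ and $g(\mathbf b)>\theta_{h+1}$. Each of the two terms is therefore at most $\theta_{h+1}g(\mathbf b)/2$. □

### 5.3. Proof of Theorem 2

For every $\mathbf b$ and every $x>0$,

$$\sum_{j\in J(\mathbf b):\,\Delta_j\le x}v_j\le100^q(1+xC_*)^{p}\,x\,\Delta(\mathbf b),\qquad p=1-2^{1-q}.\tag{8}$$

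If $\Delta(\mathbf b)\le x$, this follows directly from (2). Otherwise, apply (2) to each joint action in the cover from Lemma 3 with $h=q$. This bounds the left side by $x^2$ times the load, which gives (8).

For $j\in J$, (1) gives $C_*\ge n_j(\beta)\Delta_j\ge1/\Delta_j$. Put $y=N^{1/(1+p)}$ and $x_i=2^{-i}y/C_*$. Each $j\in J$ with $\Delta_j\le x_0$ then satisfies $x_i/2<\Delta_j\le x_i$ for some $0\le i\le\log_2y$. For these $i$ we have $1+x_iC_*\le2^{1-i}y$. Apply Lemma 2 at $x_0$, and (8) at each $x_i$:

$$\frac{C_{\rm M}}{C_*}\le\frac Ny+2\cdot100^q\sum_{0\le i\le\log_2y}(2^{1-i}y)^p .$$

For $q=1$ we have $p=0$ and $y=N$, which gives the claim. For $q\ge2$ we have $\frac12\le p<1$, so the sum is at most $7y^p$. Finally, $N/y=y^p=N^{\gamma_q}$. □

## 6. Hard Instances

All our instances follow one scheme. Ranges are at most one. Each arm is either *allowed*, with a given price, or *forbidden*, with a large price $H$. Its mean is minus its price. A joint action is *legal* if all its arms are allowed. The all-zero joint action has price zero and every other legal one has price at least one, so gaps equal total prices.

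Replacing each $\mu_j$ by $r_j/2+\xi\mu_j$, for small $\xi>0$, puts the means in $[r_j/4,3r_j/4]$. This multiplies $C_*$, $C_\kappa$ and $C_{\rm M}$ by $1/\xi$. The ratios below are therefore also realized with rewards in $[0,r_j]$.

**Lemma 4.** *Suppose that $J$ contains $s$ target arms of range one, and that:*

1. *each target lies in a legal joint action of gap one;*
2. *each legal $\mathbf a$ contains at most $\Delta(\mathbf a)+s\Delta(\mathbf a)^2/(2\kappa^2N)$ targets;*
3. *some allocation on legal joint actions has cost $D$ and satisfies (1) for all legal $\mathbf a$.*

*Then $C_\kappa\ge s/2$ and $C_*\le D+1$ for all sufficiently large $H$.*

*Proof.* For large $H$, illegal joint actions have gaps in $[H/2,\rho H]$, and they too satisfy the bound in condition 2. By condition 1, a feasible allocation gives each target count at least one. Summing condition 2 with its weights gives $s\le\text{cost}+s\cdot\text{energy}/(2\kappa^2N)$. Since $W\le N$, we get $C_\kappa\ge s/2$.

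Now take the allocation in condition 3. For each $j\in J$, add weight $4\rho/H^2$ to some joint action containing $j$. The left side of (1) is then at most $H^2/4$, so (1) holds for illegal joint actions as well. The extra cost is at most $4N\rho^2/H\le1$. □

### 6.1. Nested Combs

**Theorem 3.** *Let $q,\nu\ge2$ be integers and let $\kappa\ge1$. There is a MAMAB with equal ranges and $q+2$ actions per agent, on a tree of pathwidth at most $q$ and maximum degree three, such that $\nu^{2^q-1}\le m\le3\nu^{2^q-1}$ and*

$$C_\kappa\ge\frac{m^{\gamma_q}}{300\,\kappa q^3}\,C_* .$$

*Proof.* **The tree.** Put $\ell_h=\nu^{2^{q-h}}$, $s_0=1$ and $s_h=\ell_1\cdots\ell_h$. Then

$$\ell_h\sqrt{s_{h-1}}=\ell_1,\qquad s_q=\nu^{2^q-1},\qquad s_q/\ell_1=s_q^{\gamma_q}.\tag{9}$$

A *strand* of level $h$ is a downward path consisting of a *head* followed by $\ell_h$ *sites*. The root has one child, the head of a strand of level 1. For $h<q$, each site of level $h$ has a side child, the head of a strand of level $h+1$. Level $h$ has $s_{h-1}$ heads and $s_h$ sites, so $s_q\le m\le3s_q$.

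A strand of level $q$ has pathwidth one. Moving up a level increases the pathwidth by at most one: add each site to all bags of its side subtree, and join these bag sequences in order with the edges of the strand. So the tree has pathwidth at most $q$.

**The prices.** All ranges are one. The $k=q+2$ actions are $0$ (idle), $\mathsf S$ (search), $\mathsf F$ (fire), and $\mathsf R_2,\dots,\mathsf R_q$ (relay). Thus $N\le3k^2s_q$.

The root must play $0$. Its child may play $0$ at price zero, $\mathsf S$ at price $\lambda_1=1$, or $\mathsf R_h$ at price $\lambda_h=3\kappa k\sqrt{s_{h-1}}$. On all other edges, the allowed arms have price zero and are listed in Table 1.

| Parent's action | Next agent on the strand | Side child |
|---|---|---|
| $0$ | $0$ | $0$ |
| $\mathsf S$ | $\mathsf S$ or $\mathsf F$ | $0$ |
| $\mathsf F$ | $0$ | $\mathsf S$ |
| $\mathsf R_h$, at a level less than $h-1$ | $\mathsf R_h$ | $\mathsf R_h$ |
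| $\mathsf R_h$, at level $h-1$ | $\mathsf R_h$ | $\mathsf S$ |

*Table 1.* Allowed arms in the nested comb.

A head that plays $\mathsf S$ starts a *search*. The search runs down its strand and fires at no more than one site. If it fires, it continues into that site's side strand, if there is one.

Say that a legal joint action has *type* $h$ if it uses the root arm of price $\lambda_h$. It then starts one search at each of the $s_{h-1}$ heads of level $h$. In terms of the introduction, type 1 is normal operation and the other types are test modes.

**The targets.** The targets are the $s_q$ arms $(\mathsf S,\mathsf F)$ that enter sites of level $q$. Each lies in a joint action of type 1, which gives condition 1 of Lemma 4. A search contains at most one target, so a joint action of type $h$ contains at most $s_{h-1}$. For $h=1$ this equals its gap. For $h\ge2$ it is at most $s_q\lambda_h^2/(2\kappa^2N)$. This gives condition 2.

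**A cheap allocation.** Put $K=7q$. For each $h\le q$ we use the following joint actions of type $h$:

- the one in which no strand of level $h$ fires, with weight $K\ell_h$;
- for each $i\le\ell_h$, the one in which every strand of level $h$ fires at its $i$th site and no other strand fires, with weight $K$.

Consider the arms that a search uses at level $h$, other than arms $(0,0)$, which belong to $\mathbf a_*$. At most $2\ell_h$ of them have the form $(\mathsf S,\mathsf S)$ or $(\mathsf S,0)$, and these have count at least $K\ell_h$. At most three involve $\mathsf F$, and these have count at least $K$. A whole search therefore contributes at most $5q/K$ to the left side of (1).

A joint action of type $h$ consists of $s_{h-1}$ searches and at most $4s_{h-1}$ other arms. Those other arms are common to all joint actions of type $h$, so they have count at least $K$. The left side of (1) is thus at most $(5q+4)s_{h-1}/K\le s_{h-1}\le\lambda_h^2$. By (9), condition 3 holds with

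$$D=\sum_{h=1}^q2K\ell_h\lambda_h\le42\,\kappa kq^2\ell_1\le84\,\kappa q^3\ell_1 .$$

Lemma 4 gives $C_\kappa/C_*\ge s_q^{\gamma_q}/(170\kappa q^3)$. Since $s_q^{\gamma_q}\ge m^{\gamma_q}/\sqrt3$, the theorem follows. □

**Corollary 2.** *Fix $q\ge2$ and $k\ge q+2$. Over MAMABs with equal ranges, at most $m$ agents and at most $k$ actions per agent, on trees of pathwidth at most $q$,*

$$\sup\,C_{\rm M}/C_*=\Theta\big(m^{\gamma_q}\big).$$

*Proof.* For the upper bound, use Theorem 2 with $N\le k^2m$. For the lower bound, use $C_{\rm M}\ge C_1$ and Theorem 3 with the largest $\nu$ such that $3\nu^{2^q-1}\le m$. □

**Corollary 3.** *For infinitely many $m$, there is a MAMAB on a tree of maximum degree three, with equal ranges and $O(\log\log m)$ actions per agent, such that $C_{\rm M}/C_*=\Omega(\sqrt m/(\log\log m)^3)$.*

*Proof.* Take $\nu=2$ and $\kappa=1$ in Theorem 3. Then $s_q^{\gamma_q}=\sqrt{s_q/2}$ and $q=O(\log\log m)$. □

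### 6.2. Ladder and Spider

The last two examples show that Theorem 2 needs both acyclicity and equal ranges, and that Corollary 1 is tight up to a constant.

**Theorem 4.** *For every $\kappa\ge1$, each of the following classes contains arbitrarily large MAMABs with two actions per agent and $C_\kappa\ge\sqrt\rho\,C_*/(200\kappa)$:*

*(a) graphs of pathwidth two and maximum degree three, with equal ranges;*

*(b) trees of pathwidth two, with unequal ranges.*

*Proof.* Fix $s\ge3$ and put $\lambda=6\kappa\sqrt s$. Both examples have $\rho\le4s$ and $N\le16s$, so $\lambda^2\ge2\kappa^2N$. Both contain agents $u_1,\dots,u_s$, and we write $X$ for the set of those that play 1. A legal joint action will either have gap $\lambda$, or have gap $|X|$ and contain $|X|$ targets. Conditions 1 and 2 of Lemma 4 follow from this.

(a) Take two paths $y_1\dots y_s$ and $z_1\dots z_s$. Add the edge $y_1z_1$, and join each $u_i$ to $y_i$ and $z_i$. Neighbors on a path must agree, at price zero, so each path plays a single bit. On $y_1z_1$, the arm $(0,0)$ has price zero, $(1,1)$ is forbidden, and the other two have price $\lambda$. An edge from $u_i$ to a path has price zero if $u_i$ plays 0. If $u_i$ plays 1, its price is $\frac12$ when the path plays 0 and $-\frac12$ when the path plays 1.

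The gap is thus $|X|$ if both paths play 0, and $\lambda$ otherwise. The targets are the arms in which $y_i$ plays 0 and $u_i$ plays 1.

Give weight 2 to the four legal joint actions in which one path plays 1 and $X$ is empty or full. Every allowed arm in $J$ then has count at least 2. The left side of (1) is at most $|X|$ when both paths play 0, and at most $\rho/2\le\lambda^2$ otherwise. Condition 3 holds with $D=8\lambda$.

(b) Take a center $o$ with legs $o\,u_i\,y_i$. The inner edges have range $s^{-1/2}$ and the outer edges have range one. On an outer edge the two agents must agree, at price zero, and the arms $(1,1)$ are the targets. An inner edge has price $\lambda/s$ if $o$ plays 1. Otherwise its price is the bit played by $u_i$.

Give weight 2 to the two legal joint actions in which $o$ plays 1 and $X$ is empty or full. Give weight $2/s$ to the one in which $o$ plays 0 and $X$ is full. The left side of (1) is at most $|X|$ when $o$ plays 0, and at most $s\le\lambda^2$ otherwise. Condition 3 holds with $D=4\lambda+2$.

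In both cases Lemma 4 gives $C_\kappa\ge s/2$ and $C_*\le49\kappa\sqrt s$. □

## 7. Conclusion

For independent Gaussian local rewards, no consistent algorithm improves MAUCE's asymptotic regret by more than a factor $\sqrt\rho$. On trees of fixed pathwidth $q\ge2$, with equal ranges and a fixed number $k\ge q+2$ of actions, the largest possible improvement is of order $m^{\gamma_q}$. Obtaining it requires playing joint actions that are already known to be suboptimal.

The results concern the coefficient of $\log T$, and the algorithm of Proposition 1 is not designed for short horizons or for computational efficiency. For bounded rewards the improvements of Section 6 remain attainable, but an algorithm that exploits small variances may do better than $C_*$. We leave open the exponent for trees with fewer than $q+2$ actions per agent, and for classes between trees and general graphs, such as outerplanar graphs of bounded pathwidth.
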